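\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\SC}{SC}
\newcommand{\cost}{\mathcal{C}}

\begin{document}

\title{Swap Equilibria under Destruction with Imperfect Aim}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the destruction model of network formation, one edge or vertex is destroyed at random, and each of the $n$ players wants to lose contact with as few others as possible. We ask how the social cost of the worst connected swap equilibrium (SE) depends on how well the destroyer aims. Let a vertex be chosen with probability proportional to the $p$th power of the number of player pairs that it separates. For each fixed $p>0$, we prove that the worst social cost is
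\[
\Theta\bigl(n^{1+\min\{p,\,1/p\}}\bigr).
\]
So the most harmful exponent is $p=1$, and beyond it a better aim leads to better equilibria.

\smallskip\noindent
For $0\le p\le1$ and all $n\ge3$, the connected SE are exactly the two-connected graphs and the stars. For fixed $p>1$ and large $n$, no tree is an SE, and each connected SE is a two-connected graph with evenly spread pendant paths of length at most two. For this family of destroyers, this locates the transition from trees to cycles that Kliemann, Shirazi Sheykhdarabadi and Srivastav asked about. For $p>1$ we also find the lower and upper limits of the leading constant, which agree if and only if $p\le\log_{3/2}2$. Under edge destruction, the social cost of a connected SE is at most $2(n-1)$ for every $p\ge0$.
\end{abstract}

\section{Introduction}

Network formation games describe networks that are built by their own vertices, each acting in her own interest. In the \emph{destruction model} of Kliemann~\cite{Kli11}, this interest is robustness. Once the network is in place, a destroyer removes one edge, or in a later variant all the edges at one vertex. The target is drawn from a known probability measure that may depend on the network. A player pays the expected number of players that she can no longer reach. The number of ordered pairs disconnected by a target is its \emph{separation}, and the social cost is the expected separation of the target.

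In this work, we ask whether a destroyer with better aim leads to worse equilibria, and if not, which aim does the most harm. We measure aim by an exponent: the \emph{$p$-destroyer} chooses a vertex with probability proportional to the $p$th power of its separation. On a fixed network, the social cost can only grow with $p$. But the players react to the destroyer, and so the set of stable networks changes with $p$. Our stability concept is the \emph{swap equilibrium} (SE) of Alon et al.~\cite{ADHL10}, and we consider connected graphs only.

\subsection*{Previous and Related Work}

The closest work is by Kliemann, Shirazi Sheykhdarabadi and Srivastav~\cite{KSS17}, who introduced vertex destruction and the study of SE in this model. They treat both ends of our scale. For the \emph{uniform} destroyer ($p=0$), they show that an SE is two-connected or a star, so its social cost is $O(n)$. The \emph{extreme} destroyer chooses uniformly among the vertices of maximum separation and is the limit $p\to\infty$. For it, they construct SE of social cost $\Omega(n^{3/2})$ and conjecture that no large tree is an SE. They ask for a family of destroyers between the two, and for the places in that family where trees give way to graphs with cycles. They also obtain social cost $\Omega(n^2)$ when vertices are chosen in proportion to their degree, and $O(n)$ for three edge destroyers. We borrow two of their ideas: the cycle extension, and the clique with pendant paths as a candidate for an expensive SE.

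Further related work includes the following.
\begin{itemize}
\item The model is also studied in two dissertations~\cite{Shi17,Gla19}. As far as we recall, the second addresses the conjectures on the extreme destroyer. We use no results from either.
\item Kliemann~\cite{Kli13} suggests choosing an \emph{edge} in proportion to its separation, as an open problem for bilateral link formation with link costs. Probabilities proportional to a power are also familiar from Tullock contests~\cite{Tul80}.
\item Goyal et al.~\cite{GJK16} study a game with immunization and a spreading attack. For that game, Doubez, Lenzner and Wunderlich~\cite{DLW26} show that a specially designed attacker leads to worse equilibria than the attacker that minimizes welfare. So it is known that the greediest attacker need not be the most harmful one. Their attackers randomize only among the optimal targets for some objective, and their model and methods differ from ours.
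\end{itemize}
We are not aware of earlier results on SE for any $p$ with $0<p<\infty$.

\subsection*{Our Contribution}

Denote by $W_p(n)$ the largest social cost of a connected SE on $n$ vertices under the $p$-destroyer. We determine its order for every fixed $p$, together with the constants:
\[
\begin{array}{c|c|c}
p & \text{SE that are not two-connected} & W_p(n)\\ \hline
0<p<1 & \text{the stars} & (2^{-p}+o(1))\,n^{1+p}\\
p=1 & \text{the stars} & (\tfrac13+o(1))\,n^2\\
1<p\le\log_{3/2}2 & \text{a core with legs ($n$ large)} & (4+o(1))\,n^{1+1/p}\\
p>\log_{3/2}2 & \text{a core with legs ($n$ large)} & \Theta(n^{1+1/p})
\end{array}
\]
Here the core is two-connected, and a leg is a pendant path of length one or two. The numbers of leg vertices at any two core vertices differ by at most one. In the last row, $W_p(n)/n^{1+1/p}$ has lower limit $6\cdot2^{-1/p}$, approached along the primes, and upper limit $2(3^p-2^p)^{1/p}$. These are different numbers. See Corollary~\ref{cor:star} and Theorems~\ref{thm:structure} and~\ref{thm:cost}.

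The optimal social cost is $2(n-1)$, so for fixed $p>0$ the price of anarchy is $\Theta(n^{\min\{p,1/p\}})$. Its exponent tends to $0$ as $p\to\infty$, whereas it is at least $1/2$ for the extreme destroyer by~\cite{KSS17}. Thus the limits in $p$ and $n$ cannot be exchanged. For fixed $p$ and large $n$, the structural transition sought in~\cite{KSS17} occurs exactly once, at $p=1$. The characterization for $p\le1$ holds for all $n\ge3$ and for all positive concave functions of the separation (Theorem~\ref{thm:concave}).

The reason for the decline after $p=1$ is simple. A vertex with $s$ leaves is about $s^p$ times as likely to be hit as a leaf. When $s^p$ is large compared with $n$, a leaf prefers to hang from another leaf, so as to keep one partner after the attack. This caps $s$ at order $n^{1/p}$. The main work is to show that no deeper hierarchy of cutvertices escapes the cap.

Finally, the effect is specific to vertices. If an edge is chosen in proportion to a non-decreasing function of its separation that is positive on bridges, then each connected SE has social cost at most $2(n-1)$ (Theorem~\ref{thm:edge}).

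\subsection*{Open Problems}

Our estimates for $p>1$ are not uniform in $p$, so they say nothing about the extreme destroyer itself. How fast must $p$ grow with $n$ before the behavior of that destroyer appears? Our proofs also let both endpoints swap an edge. We do not know whether the exponent $1+\min\{p,1/p\}$ persists if each edge can be swapped only by an owner.

\section{Model and Notation}

Graphs are simple and undirected, with vertex set $V$ of size $n\ge3$. Vertices are also called players. For $ab\in E(G)$ and a vertex $d\ne a$ not adjacent to $a$, the \emph{swap} $(a,b,d)$ replaces $ab$ by $ad$. A \emph{move} of player $a$ is such a swap or the deletion of an edge at $a$. A connected graph is an SE if no move strictly lowers the cost of the player who makes it. Disconnected graphs have infinite cost, so we ignore moves that disconnect. Primes refer to the graph $G'$ after a move. The \emph{social cost} $\SC(G)$ is the sum of all players' costs.

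\medskip\noindent\textbf{Vertex Destruction.}
The \emph{branches} at a vertex $u$ are the vertex sets of the components of $G-u$. The \emph{relevance} of $u$ for $a\ne u$ is $\rel(u,a):=n-|X|$, where $X$ is the branch at $u$ containing $a$. We put $\rel(a,a):=n-1$. If the branches at $u$ have sizes $\beta_1,\beta_2,\dots$, then
\begin{equation}\label{eq:sep}
\sep(u):=\sum_{a\in V}\rel(u,a)=n^2-1-\sum_i\beta_i^2.
\end{equation}
Merging two branches of sizes $\beta$ and $\gamma$ thus lowers the separation by $2\beta\gamma$. If $r=\rel(u,a)$ with $a\ne u$, then one branch has size $n-r$ and the others have total size $r-1$. Hence
\begin{equation}\label{eq:bounds}
g(r):=2(r-1)(n-r)+2(n-1)\ \le\ \sep(u)\ \le\ r(2n-1-r)\ \le\ 2(n-1)r.
\end{equation}

Given a positive function $f$, let $w(u):=f(\sep(u))$ be the \emph{weight} of $u$, and let $Z:=\sum_u w(u)$. The destroyer chooses $u$ with probability $w(u)/Z$, so
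\[
\cost(a)=\frac1Z\sum_u w(u)\rel(u,a),\qquad \SC(G)=\frac1Z\sum_u w(u)\sep(u).
\]
Note that $1\le\cost(a)\le n-1$. For the $p$-destroyer we take $f(x)=(x/(2n-2))^p$, so each vertex other than a cutvertex has weight $1$.

\medskip\noindent\textbf{Edge Destruction.}
Here $\rel(e,a)$ is the number of vertices that $a$ cannot reach in $G-e$. If $e$ is a bridge whose smaller side has $\nu(e)$ vertices, then $\sep(e)=2\nu(e)(n-\nu(e))$. Otherwise $\sep(e)=0$. Weights and costs are defined as above, with sums over edges. In a bridgeless graph all costs are $0$.

\medskip\noindent\textbf{Comparing Costs.}
Whenever we consider a move of a player $a$, we write $c:=\cost(a)$ for her cost \emph{before} the move, and we put
\begin{equation}\label{eq:delta}
\Delta:=Z'\bigl(\cost'(a)-c\bigr)=\sum_u\Bigl[w'(u)\bigl(\rel'(u,a)-c\bigr)-w(u)\bigl(\rel(u,a)-c\bigr)\Bigr].
\end{equation}
The move is improving if and only if $\Delta<0$. We call the summand the \emph{contribution} of $u$. It equals
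\[
w'(u)\bigl(\rel'(u,a)-\rel(u,a)\bigr)+\bigl(w'(u)-w(u)\bigr)\bigl(\rel(u,a)-c\bigr).
\]
The mover herself contributes $0$, since $G'-a=G-a$. The same formula applies to edge destruction if $Z'>0$, with the new edge taking the place of the old one.

The following swap is the shortest form of the \emph{cycle extension} of~\cite{KSS17}.

\begin{lemma}\label{lem:ext}
Let $ab$ be an edge on a cycle. Let $Y$ be a branch at $b$ not containing $a$, and let $y\in Y$ be adjacent to $b$. The swap $(a,b,y)$ has the following effects.
\begin{enumerate}[label=(\roman*)]
\item At $b$, it merges $Y$ with the branch containing $a$. The branches at all other vertices are unchanged. So under vertex destruction,
\begin{equation}\label{eq:ext}
\Delta=-|Y|\,w'(b)+\bigl(w(b)-w'(b)\bigr)\bigl(c-\rel(b,a)\bigr).
\end{equation}
\item The edges $ay$ and $by$ lie on a cycle of $G'$. For every other edge $e$ of $G'$, the graphs $G-e$ and $G'-e$ have the same components.
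\end{enumerate}
\end{lemma}
\begin{proof}
The path $(a,b,y)$ becomes the path $(a,y,b)$. This settles all vertices and edges not on these paths. The cycle through $ab$ avoids $Y$. So it extends to a cycle through $ay$ and $by$, and $G'-y=G-y-ab$ has the same components as $G-y$. Finally, $G'-a=G-a$ and $G'-b=G-b+ay$.
\end{proof}

\section{Monotone Edge Destruction}

Call an edge destroyer \emph{monotone} if $f\colon[0,\infty)\to[0,\infty)$ is non-decreasing and $f(x)>0$ for $x>0$. This includes all powers $x^p$ with $p\ge0$, as well as the uniform edge and uniform bridge destroyers of~\cite{KSS17}.

\begin{theorem}\label{thm:edge}
In an SE for a monotone edge destroyer, each bridge has a leaf as an endpoint. Hence the social cost is at most $2(n-1)$.
\end{theorem}
\begin{proof}
Suppose that an SE $G$ has a bridge $e$ with $\nu(e)\ge2$. An \emph{island} is a component of the graph left after deleting all bridges.

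Let $I$ be an island with more than one vertex. Choose a bridge $by$ whose relevance $r$ for the players in $I$ is maximum. It is incident with $I$, say $b\in I$. Let $a\in I$ be adjacent to $b$, and consider the swap $(a,b,y)$. If $by$ is the only bridge, then $a$'s cost drops to $0$. So there are at least two bridges, and Lemma~\ref{lem:ext} gives
\[
\Delta=-f(0)\,c-w(by)(r-c).
\]
As $c\le r$, stability forces $c=r$. Thus all bridges have relevance $r$ for $a$, and all are incident with $I$. Each of them therefore cuts off an island $I^*$ with $r\ge2$ vertices. But $I^*$ is incident with only one bridge, which contradicts the same argument applied to $I^*$.

Hence $G$ is a tree, and it is not a star. Let $u$ be a vertex all of whose branches have size at most $n/2$. Let $a$ be a leaf with neighbor $b\ne u$, and consider the swap $(a,b,u)$. Only the edges on the path from $b$ to $u$ contribute. Such an edge $e$, with $2\le\nu:=\nu(e)\le n/2$, has $0<w'(e)\le w(e)$. Its relevance for $a$ drops from $n-\nu$ to $\nu-1$. So it contributes
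\[
-w'(e)(n-2\nu+1)-\bigl(w(e)-w'(e)\bigr)(n-\nu-c),
\]
which is negative if $c\le n/2$. It follows that $c>n/2$.

In $G'$, however, each edge other than $au$ has relevance at most $n/2$ for $a$. The edge $au$ and the edge at another leaf have equal weights, and their relevances are $n-1$ and $1$. Hence $\cost'(a)\le n/2<c$, a contradiction.
\end{proof}

\section{Concave Vertex Destruction}

In this section $f\colon(0,\infty)\to(0,\infty)$ is concave, as for the $p$-destroyer with $0\le p\le1$. Then $f$ is non-decreasing and $f(x)/x$ is non-increasing. Also, for $h\ge0$, the increment $f(x+h)-f(x)$ is non-increasing in $x$.

Closing a cycle over a cutvertex need not help a player, because that cutvertex may have been drawing the attack away from her. The first lemma shows that for concave $f$ it helps if the cutvertex is well chosen.

\begin{lemma}\label{lem:cycle}
No SE has both a cycle and a cutvertex.
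\end{lemma}
\begin{proof}
Suppose that $G$ has both, and let $B$ be a block with at least three vertices. For $v\in B$, let $h(v)$ be the size of the component of $v$ after the edges of $B$ are deleted. Choose $b\in B$ with $S:=h(b)$ maximum, so $S\ge2$. Let $a\in B$ be adjacent to $b$. Then $\rel(b,a)=S$, and $\rel(u,a)\le S$ for all $u\ne a$. Since $\rel(a,b)=h(a)\le S$, we have $\sep(a)\le2(n-1)S$ by~\eqref{eq:bounds}.

Put $\delta:=(n-1)/(n-S)>1$. We claim that $c=\cost(a)<S+\delta$. The function $\varphi(r):=g(r)(S+\delta-r)$ is a product of two positive concave functions on $[1,S]$. So it is log-concave and takes its minimum at an endpoint. We have
\[
\varphi(1)\ge2(n-1)S,\qquad \varphi(S)\ge2S(n-S)\delta=2(n-1)S.
\]
For $u\ne a$ and $r=\rel(u,a)$, it follows that $\sep(u)(S+\delta-r)\ge\sep(a)$. As also $S+\delta-r\ge1$, we get
\[
w(u)(S+\delta-r)\ \ge\ w(a)\min\Bigl\{1,\frac{\sep(u)}{\sep(a)}\Bigr\}(S+\delta-r)\ \ge\ w(a).
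\]
Summing over all vertices proves the claim:
\[
Z(S+\delta-c)\ \ge\ (n-1)w(a)+w(a)(S+\delta-n+1)\ >\ 0.
\]

Now let $a$ make the swap of Lemma~\ref{lem:ext}, with any branch $Y$ at $b$ that avoids $B$. The separation of $b$ drops by $2|Y|(n-S)$, and $\sep'(b)\ge2(n-1)$. Hence
\[
0\le w(b)-w'(b)\le w'(b)\,\frac{2|Y|(n-S)}{\sep'(b)}\le\frac{|Y|\,w'(b)}{\delta}.
\]
Together with $c-S<\delta$, equation~\eqref{eq:ext} gives $\Delta<0$.
\end{proof}

\begin{lemma}\label{lem:tree}
A tree other than a star is not an SE.
\end{lemma}
\begin{proof}
Deleting all leaves of the tree leaves a tree with at least two leaves. Among these, choose $b$ adjacent to the fewest original leaves, say $s-1$ of them. Then $2\le s\le n/2$. Let $a$ be a leaf at $b$, and let $d$ be the neighbor of $b$ that is not a leaf. Under the swap $(a,b,d)$, only $b$ and $d$ contribute. We have
\[
\sep'(b)=\sep(b)-2(n-s)=(s-1)(2n-s),\qquad \sep'(d)=\sep(d)+2(s-1).
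\]
The relevance of $b$ for $a$ goes from $n-1$ to $s-1$, and that of $d$ from $n-s$ to $n-1$. With $U:=n-1-c\in[0,n-2]$, this gives
\[
\Delta=\bigl[(s-1)w(d)-(n-s)w'(b)\bigr]+U\bigl[(w'(d)-w(d))-(w(b)-w'(b))\bigr].
\]

\textbf{Case 1:} $\sep(d)\ge\sep'(b)$. The second bracket is at most $0$, by concavity and $s-1\le n-s$. By~\eqref{eq:bounds} with $r=n-s$,
\[
\frac{w(d)}{w'(b)}\le\frac{\sep(d)}{\sep'(b)}\le\frac{(n-s)(n+s-1)}{(s-1)(2n-s)}<\frac{n-s}{s-1}.
\]
So the first bracket is negative.

\textbf{Case 2:} $\sep(d)<\sep'(b)$. If $s=n/2$, the tree would be a double star with equal halves, and $\sep(d)=\sep(b)>\sep'(b)$. So $s\le(n-1)/2$, and the first bracket is at most $-2w(d)$. Moreover $\sep(d)\ge g(n-s)>s(n-1)$. Hence the second summand is at most
\[
U\,w(d)\,\frac{2(s-1)}{\sep(d)}<2w(d).
\]
In both cases $\Delta<0$.
\end{proof}

\begin{theorem}\label{thm:concave}
Let $f\colon(0,\infty)\to(0,\infty)$ be concave and $n\ge3$. A connected graph is an SE if and only if it is two-connected or a star.
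\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:cycle} and~\ref{lem:tree}.

In a two-connected graph, $1<c=2-2/n<2$. Only vertices that become cutvertices contribute to $\Delta$. Their relevance rises from $1$ to at least $2$, so their contributions are positive.

In a star with center $b$, the only moves to consider are swaps $(a,b,d)$ with leaves $a$ and $d$. Here
\[
\sep'(b)=\sep(b)-2=(n-2)(n+1),\qquad \sep'(d)=\sep(d)+2(n-2),
\]
and with $U:=n-1-c\ge0$,
\[
\Delta=\bigl[(n-2)w(d)-w'(b)\bigr]+U\bigl[(w'(d)-w(d))-(w(b)-w'(b))\bigr].
\]
Since $\sep(d)=2(n-1)$, we have $\sep(d)\le\sep'(b)\le(n-2)\sep(d)$. So both brackets are non-negative.
\end{proof}

\begin{corollary}\label{cor:star}
For $0\le p\le1$ and $n\ge3$,
\[
W_p(n)=(n-1)\,\frac{n(n/2)^p+2(n-1)}{(n/2)^p+n-1}.
\]
This is $(2^{-p}+o(1))n^{1+p}$ for fixed $0<p<1$, and $(\frac13+o(1))n^2$ for $p=1$.
\end{corollary}
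\begin{proof}
The center of a star has separation $n(n-1)$ and weight $(n/2)^p$. Its leaves, like all vertices of a two-connected graph, have separation $2(n-1)$ and weight $1$.
\end{proof}

\section{Super-Proportional Vertex Destruction}

From now on we consider the $p$-destroyer for a fixed $p>1$, and $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$, and its constants may depend on $p$. In statements about arbitrary SE, it is uniform over the graphs and vertices concerned. Put
\[
\mu:=\max\{2^p,\,3^p/2\},\qquad \lambda:=\max\{2^p,\,3^p-2^p\}.
\]
If $p\le\log_{3/2}2$, then $\mu=\lambda=2^p$. Otherwise $2^p<\mu<\lambda$.

Write $\sigma(u):=\sep(u)/(2n-2)$, so that $w(u)=\sigma(u)^p$. The \emph{load} $s(u)$ is $n$ minus the size of a largest branch at $u$. From \eqref{eq:bounds} and $\sum_i\beta_i^2\le(n-s(u))(n-1)$ we obtain, for $r=\rel(u,a)$ with $a\ne u$,
\begin{equation}\label{eq:sigma}
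r-\frac{(r-1)^2}{n-1}\le\sigma(u)\le r,\qquad \frac{s(u)+1}{2}\le\sigma(u)\le s(u).
\end{equation}
In particular, $w(u)=(1-o(1))r^p$ if $r=o(n)$.

We also need a finer estimate. Let $u_1$ and $u_2$, possibly in different graphs on $V$, have loads $s_1>s_2$ with $s_1=o(n)$. Suppose that all their branches except the largest have size $O(1)$. Then $\sep(u_i)=n^2-1-(n-s_i)^2-O(s_i)$, so $\sigma(u_1)-\sigma(u_2)=(1+o(1))(s_1-s_2)$. Hence
\begin{equation}\label{eq:diff}
w(u_1)-w(u_2)=\Theta\bigl((s_1-s_2)\,s_1^{p-1}\bigr),
\end{equation}
and the implied factor is $p+o(1)$ if $s_2/s_1\to1$.

A \emph{leg} at $u$ is a branch of size at most two that is joined to $u$ by a single edge. A \emph{short} leg is a leaf. A \emph{long} leg consists of an \emph{inner vertex} and an \emph{end}. An inner vertex has weight $\omega:=(2-\frac1{n-1})^p=2^p-o(1)$.

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
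Consider a sequence of graphs $G$ with $n\to\infty$, each consisting of a clique with legs attached. Suppose that each clique vertex has load $k$ or $k+1$, where $k^p/n\to\rho>0$. Suppose also that one of the following holds throughout.
\begin{enumerate}[label=(\Alph*)]
\item All legs are short, and $\rho<2^p$.
\item All legs are long, and $2^p<\rho<3^p-2^p$.
\item Each clique vertex has at most one short leg, and $2^p<\rho<3^p/2$.
\end{enumerate}
Then for large $n$, the graph $G$ is an SE with $\SC(G)=(2+o(1))\rho^{1/p}n^{1+1/p}$.
\end{theorem}
\begin{proof}
We have $k\to\infty$ and $k=o(n)$. There are $(1+o(1))n/k$ clique vertices, each of weight $(1+o(1))k^p=(\rho+o(1))n$. The legs have total weight $O(n)$. So $Z=(1+o(1))nk^{p-1}$ and $\SC(G)=(2+o(1))nk$.

For any player $a$, the clique vertex nearest to $a$ adds $(1+o(1))nk^p$ to $Z\cost(a)$. The other clique vertices together add $(1+o(1))nk^p$ as well, and the legs add $O(n)$. Thus
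\[
c=(2+o(1))k\qquad\text{for every player.}
\]

\textbf{Moves of a clique vertex $a$.}
Deleting a clique edge changes no branches. A swap of a leg edge keeps the graph connected only if it reverses a long leg, and this does not change $a$'s cost. If $a$ swaps a clique edge for an edge to the end of one of her own long legs, then $\Delta=(\omega-1)(c-2)-1>0$.

The remaining option is to swap a clique edge for an edge into a leg of size $\ell$ at a clique vertex $v\ne a$. This lowers the load of $v$ by $\ell$. By~\eqref{eq:diff}, the contribution of $v$ is
\[
-\ell w'(v)+\bigl(w(v)-w'(v)\bigr)\bigl(c-s(v)\bigr)=(p-1+o(1))\,\ell k^p.
\]
The vertices of that leg contribute $O(k)$, and no other vertex contributes. So $\Delta>0$.

\textbf{Moves of a vertex $a$ in a leg at $u$.}
To keep the graph connected, $a$ must swap her edge towards the clique. She thereby moves a set of $\alpha\in\{1,2\}$ vertices to a new neighbor $d$. Let $v$ be the clique vertex nearest to $d$. Let $\ell$ be the size of $a$'s branch at $u$ in $G$, and $\ell'$ the size of her branch at $v$ in $G'$.

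Let $P$ be the sum of $s(x)^p$ over the vertices $x\ne a$ outside the clique that separate $a$ from the clique, and define $P'$ likewise in $G'$. Such vertices have bounded load and relevance $n-O(1)$. All other vertices $x\ne a$ outside the clique have bounded weight and relevance. Only $O(1)$ vertices are affected by the move, and $c=o(n)$. So the vertices outside the clique contribute $(P'-P+o(1))n$ in total.

If $v=u$, then $\sep(u)$ changes by $O(1)$, so $w(u)$ changes by $O(k^{p-1}/n)$. Hence $u$ contributes $(\rho(\ell-\ell')+o(1))n$. If $v\ne u$, then $u$ and $v$ together contribute
\begin{multline*}
\bigl(w'(v)-w(u)\bigr)(n-\ell-c)+w'(v)(\ell-\ell')\\
+\bigl(w'(u)-w(v)\bigr)\bigl(s(v)-c\bigr)+w'(u)\bigl(s(u)-\alpha-s(v)\bigr).
\end{multline*}
Note that $s(v)+\alpha\ge s(u)$. If the inequality is strict, then by~\eqref{eq:diff} the first term is $\Omega(nk^{p-1})$ and the others are $O(n)$, so $\Delta>0$. Otherwise $u$ and $v$ exchange their loads. Their numbers of legs of each size are also exchanged, up to $O(1)$. So $\sep'(v)-\sep(u)$ and $\sep'(u)-\sep(v)$ are $O(1)$, and the contribution is again $(\rho(\ell-\ell')+o(1))n$.

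We are left with moves for which $v=u$, or $\alpha=1$ and $s(v)=s(u)-1$. For these,
\[
\Delta/n=\rho(\ell-\ell')+P'-P+o(1).
\]
The main term takes the following values.
\[
\begin{array}{l|ccc}
 & d\text{ in the clique} & d\text{ a short leg} & d\text{ in a long leg}\\ \hline
a\text{ a short leg} & 0 & 2^p-\rho & \ge3^p-2\rho\\
a\text{ an end} & \rho-2^p & 0 & \ge3^p-2^p-\rho\\
a\text{ an inner vertex} & \text{not a swap} & 3^p-\rho & \ge4^p-2\rho
\end{array}
\]
For the two entries $0$, the move only exchanges the roles of two legs or of two clique vertices. There is then an isomorphism from $G$ to $G'$ fixing $a$, so $\Delta=0$ exactly.

All other entries that occur are positive. This is clear in (A). In (B) and (C) we have $2^p<\rho<3^p-2^p$, and convexity gives $4^p\ge2\cdot3^p-2^p>2\rho$. The first row does not occur in (B). In (C) we have $3^p>2\rho$, and the entry $2^p-\rho$ does not occur. Indeed, only clique vertices of even load have a short leg, and they have just one.
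\end{proof}

We turn to arbitrary SE. The next lemma gives the cap mentioned in the introduction. Call a vertex \emph{simple} if at most one of its branches is not a leg.

\begin{lemma}\label{lem:cap}
A simple vertex $u$ of an SE satisfies $s(u)\le(1+o(1))(\lambda n)^{1/p}$. If $u$ has a short leg, then $\lambda$ can be replaced by $\mu$. In particular, $u$ has a branch of size $n-o(n)$, and $s(u)-1$ is the number of vertices in its legs.
\end{lemma}
\begin{proof}
If $u$ has at most one leg, then $s(u)\le3$. Otherwise take two legs, including a short one if there is any. Let $a$ be the leaf in the first, which is no longer than the second. Let $d$ be the neighbor of $u$ in the second. Player $a$ swaps her edge for $ad$. This lowers $\sep(u)$ by at most $4$, so $w'(u)=(1-o(1))w(u)$. Recall that $1\le c\le n-1$.

If both legs are short, then
\[
0\le\Delta\le-w'(u)+2^p(n-1-c)+(c-1)\le-w'(u)+2^pn.
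\]
If only the first is short, then
\[
0\le\Delta\le-2w'(u)+3^p(n-1-c)+\omega(c-2)\le-2w'(u)+3^pn.
\]
If both are long, then $u$ contributes at most $-w'(u)+(w(u)-w'(u))$. The two inner vertices together contribute at most
\[
(3^p-\omega)(n-1-c)+(\omega-1)(c-2)\le(3^p-2^p+o(1))\,n,
\]
where we used $2^p-1\le3^p-2^p$.

So $w(u)\le(\lambda+o(1))n$, with $\mu$ in place of $\lambda$ in the first two cases. By~\eqref{eq:sigma}, we get first $s(u)\le2\sigma(u)=o(n)$, and then $s(u)=(1+o(1))\sigma(u)$.
\end{proof}

Call a branch \emph{bad} if it has size at most $n/2$ and is not a leg. A bad branch is \emph{minimal} if it does not properly contain another bad branch, at any vertex. Our goal is to show that an SE has no bad branches.

\begin{lemma}\label{lem:minimal}
Let $X$ be a minimal bad branch at a vertex $u$ of an SE, and let $m:=|X|$.
\begin{enumerate}[label=(\roman*)]
\item The vertex $u$ has exactly one neighbor $x$ in $X$, and $X\setminus\{x\}$ is the union of at least two legs at $x$. Moreover, $m=O(n^{1/p})$.
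\item We have $\sigma(u)/m=\Omega\bigl(n^{(p-1)/p^2}\bigr)$, so this ratio tends to infinity.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $v\in X$, each branch at $v$ not containing $u$ is a proper subset of $X$, and hence a leg. So $v$ is simple, and Lemma~\ref{lem:cap} gives
\[
\rel(v,u)=s(v)=O(n^{1/p})=o(n),\qquad w(v)=O(n).
\]

Suppose that $u$ has two neighbors $a,a^*\in X$, with $w(a)\le w(a^*)$. For $v\notin X$ we have $\rel(v,a)\le n-m$. For $v\in X\setminus\{a\}$ we have $\rel(v,a)=\rel(v,u)=o(n)$. All weights are at least $1$, so
\begin{align*}
Z\bigl(\cost(a)-(n-m)\bigr)
&\le w(a)(m-1)-w(a^*)\bigl(n-m-s(a^*)\bigr)-(m-2)\bigl(n/2-o(n)\bigr)\\
&\le w(a)\bigl(2m-n+s(a^*)\bigr)-(m-2)\bigl(n/2-o(n)\bigr).
\end{align*}
This is negative if $m\le n/3$. It is also negative if $n/3<m\le n/2$, since then the first term is at most $o(n^2)$. Thus $\cost(a)<n-m=\rel(u,a)$. The edge $au$ lies on a cycle, and $u$ has a branch other than $X$. By~\eqref{eq:ext}, player $a$ has an improving swap, a contradiction.

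So $u$ has a single neighbor $x\in X$. The rest of $X$ consists of the legs at $x$, and $m=s(x)=O(n^{1/p})$. Since $X$ is not a leg, it remains to exclude the case that $X$ is a path $(x,y,z)$. Consider the swap $(z,y,x)$. It raises $\sep(x)$ by $2$ and $\rel(x,z)$ by $1$, so $x$ contributes $O(1)$. The only other contribution is that of $y$, namely
\[
(1-c)-\omega(n-1-c)\le-(n-2).
\]
So this swap would be improving.

(ii) Let $y$ be the neighbor of $x$ in a leg of size $\ell$, and consider the swap $(y,x,u)$. Only $x$ and $u$ contribute. The relevance of $x$ for $y$ drops from $n-\ell$ to $m-\ell$. By~\eqref{eq:sigma} and $m\ge3$, we have $(m/3)^p\le w'(x)\le w(x)\le m^p$. As $n-\ell-c\ge-1$, the contribution of $x$ is at most
\[
-(m/3)^p(n-m)+m^p=-\Omega(nm^p).
\]
The relevance of $u$ grows by $m-\ell$, and $\sigma(u)\ge1$ grows by $\ell(m-\ell)/(n-1)=O(m/n)$. So $w'(u)-w(u)=O(w(u)m/n)$, and $u$ contributes $O(m\,w(u))$.

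Stability now gives $w(u)=\Omega(nm^{p-1})$, that is, $\sigma(u)/m=\Omega((n/m)^{1/p})$. The claim follows from $m=O(n^{1/p})$.
\end{proof}

By part (ii), the vertex $u$ is a far likelier target than any vertex of $X$. We show next that she can profit from turning $X$ into a better decoy.

\begin{lemma}\label{lem:nobad}
For large $n$, an SE has no bad branch.
\end{lemma}
\begin{proof}
Otherwise let $X$ be a bad branch of smallest size $m$, and let it be a branch at $u$. It is minimal, so Lemma~\ref{lem:minimal} applies. Put $\theta:=4m=o(n)$. We first show that $\cost(u)>\theta$.

For $v\ne u$, let $D(v)$ consist of $v$ and the branches at $v$ that do not contain $u$. Thus $|D(v)|=\rel(v,u)$. Let $V_0:=\{v\ne u:|D(v)|\le\theta\}$.

\textbf{Claim:} if $v\in V_0$, then all branches at $v$ inside $D(v)$ are legs.

If one of them is not, then it contains a minimal bad branch $\bar X$ at some vertex $\bar u\in D(v)$. We have $\sigma(\bar u)\le\rel(\bar u,u)\le\theta\le4|\bar X|$. This contradicts Lemma~\ref{lem:minimal}(ii) and proves the claim.

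So if $z\in D(v)$ with $v\in V_0$, then $v$ is one of the first three vertices of any fixed shortest path from $z$ to $u$. Hence $\sum_{v\in V_0}|D(v)|\le3n$, and
\[
\sum_{v\in V_0}w(v)\le\sum_{v\in V_0}|D(v)|^p\le3n\theta^{p-1}.
\]
The vertices outside $V_0$ have relevance greater than $\theta$ for $u$. Therefore
\[
Z\bigl(\cost(u)-\theta\bigr)\ge w(u)(n-1-\theta)-3n\theta^p.
\]
This is positive, since $w(u)/\theta^p\to\infty$ by Lemma~\ref{lem:minimal}(ii).

Now let $x$ be the neighbor of $u$ in $X$. Take a shortest leg at $x$, of size $\ell$, and let $y$ be the neighbor of $x$ in it. As $x$ has at least two legs, $m-\ell\ge\ell+1$. So $\ell\le\frac23(m-\ell)$ and $m\le2(m-\ell)$.

Consider the swap $(u,x,y)$. Only $x$ and $y$ contribute. Their relevances for $u$ change from $m$ and $\ell$ to $m-\ell$ and $m$, respectively. By~\eqref{eq:sigma}, each of the four weights is $1-o(1)$ times the $p$th power of the corresponding relevance. Using $c>4m$, we obtain
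\begin{align*}
\Delta&=\bigl(w'(y)-w(x)\bigr)(m-c)-w'(x)(c-m+\ell)+w(y)(c-\ell)\\
&\le\bigl(o(1)-\tfrac34+\tfrac23\bigr)(m-\ell)^p\,c\ <\ 0,
\end{align*}
a contradiction.
\end{proof}

\begin{theorem}\label{thm:structure}
For each $p>1$ there is $n_0(p)$ such that every connected SE with $n\ge n_0(p)$ consists of a two-connected core and zero or more legs attached to it. The loads of any two core vertices differ by at most one. In particular, no tree with $n\ge n_0(p)$ is an SE.
\end{theorem}
\begin{proof}
A vertex has at most one branch of size greater than $n/2$. So by Lemma~\ref{lem:nobad} all vertices are simple, and Lemma~\ref{lem:cap} applies to them. Let the core $H$ be the subgraph induced by the vertices that lie in no leg. Every other vertex lies in a leg at a core vertex. So the loads of the core vertices sum to $n$, and since they are $o(n)$, there are at least three core vertices. The core is connected. For $u\in H$, the graph $H-u$ arises from the large branch at $u$ by deleting legs, so it is connected too. Thus $H$ is two-connected.

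Suppose that $u,v\in H$ satisfy $k:=s(u)\ge s(v)+2$, and put $j:=k-1-s(v)\ge1$. Let $a$ be the leaf in a leg of size $\ell$ at $u$, and let her swap her edge for $av$. If $\ell=2$, the inner vertex contributes $(1-c)-\omega(n-1-c)\le0$. By~\eqref{eq:diff}, both
\[
D_1:=w(u)-w'(v)\qquad\text{and}\qquad D_2:=w'(u)-w(v)
\]
are $\Theta(jk^{p-1})$. Adding the contributions of $u$ and $v$, we get
\begin{align*}
\Delta&\le-D_1(n-1-c)-D_2\bigl(c-s(v)\bigr)+(\ell-1)w(u)+j\,w'(u)\\
&\le-(n-1)\min\{D_1,D_2\}+O(jk^p).
\end{align*}
This is negative because $k=o(n)$, a contradiction.
\end{proof}

\begin{remark}
Necessarily $n_0(p)\to\infty$ as $p$ decreases to $1$.
\end{remark}
\begin{proof}
For $p=1$ and $n\ge4$, the first bracket for the star in the proof of Theorem~\ref{thm:concave} is positive, so $\Delta>0$. By continuity, this star remains an SE for all $p$ slightly above $1$.
\end{proof}

\begin{theorem}\label{thm:cost}
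For each fixed $p>1$,
\[
\liminf_{n\to\infty}\frac{W_p(n)}{n^{1+1/p}}=2\mu^{1/p},\qquad
\limsup_{n\to\infty}\frac{W_p(n)}{n^{1+1/p}}=2\lambda^{1/p}.
\]
The ratio converges to the lower limit along the primes. It converges along all $n$ if and only if $p\le\log_{3/2}2$, and then the limit is $4$.
\end{theorem}
\begin{proof}
\textbf{Upper bounds.}
Every graph satisfies $\SC(G)\le\max_u\sep(u)\le2n\max_u s(u)$. In a large SE all vertices are simple, so Lemma~\ref{lem:cap} gives $W_p(n)\le(2+o(1))\lambda^{1/p}n^{1+1/p}$.

Now let $n$ be a large prime. An SE without legs has social cost $2(n-1)$. In an SE with legs, the loads of the core vertices sum to $n$, so they cannot all be equal. By Theorem~\ref{thm:structure} they take two consecutive values, one of which is even. A core vertex of even load has a short leg. So by Lemma~\ref{lem:cap} all loads are at most $(1+o(1))(\mu n)^{1/p}$, and the bound holds with $\mu$ in place of $\lambda$.

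\textbf{Lower bounds.}
Fix $\rho<\mu$ close to $\mu$. For any large $n$, take a clique on $t:=\lceil n/(\rho n)^{1/p}\rceil$ vertices, and choose loads that sum to $n$ and are as equal as possible. Then $k:=\lfloor n/t\rfloor$ satisfies $k^p/n\to\rho$. Realize these loads as in Theorem~\ref{thm:lower}(A) if $\mu=2^p$, and as in Theorem~\ref{thm:lower}(C) otherwise. Letting $\rho$ tend to $\mu$ shows that the lower limit is at least $2\mu^{1/p}$.

If $\lambda=\mu$, we are done. Otherwise fix $\rho$ with $2^p<\rho<\lambda$. For each large odd $k$, take a clique on $t:=\lceil k^{p-1}/\rho\rceil$ vertices, with $(k-1)/2$ long legs at each vertex. Then $n=tk$ and $k^p/n\to\rho$, so Theorem~\ref{thm:lower}(B) applies. Letting $\rho$ tend to $\lambda$ shows that the upper limit is at least $2\lambda^{1/p}$.
\end{proof}

\end{document}
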